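\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\crit}{\mathsf{crit}}
\newcommand{\prf}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{On strict convergence of stochastic gradients,\\ without shadowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Bena\"{\i}m's strict convergence theorem for
perturbed gradient-like flows, rates included. The proof shows that the
spectral hypothesis of the theorem can be dropped.
\end{abstract}

\section{Introduction}

Consider the stochastic gradient recursion
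\begin{equation}\label{eq:sg}
x_{n+1}-x_n=-\gamma_{n+1}\bigl(\nabla V(x_n)+U_{n+1}\bigr)
\end{equation}
in $\RR^m$, with potential $V$, steps $\gamma_n$ and noise $U_n$. When
$\crit(V)=\{\nabla V=0\}$ contains a continuum, the iterates may approach this
set and still have no limit. Bena\"{\i}m \cite[Theorem 3.3]{B16} excluded this
behavior for every bounded curve that follows a gradient-like flow up to
exponentially small errors. He assumed a \L ojasiewicz inequality, an angle
condition, and a gap in the Sacker--Sell spectrum of the limit set. His proof
uses the gap and a shadowing theorem from \cite{Pil} to replace the curve by a
true orbit. It then applies to this orbit the convergence and rate theorems of
Chill, Haraux and Jendoubi \cite{CHJ}.

This note proves the theorem directly. Let $p$ be a limit point with
\L ojasiewicz exponent $\theta$. Near $p$, the length of an arc of the flow is
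controlled by the decrease of
\[
W=\operatorname{sign}(V-V(p))\,|V-V(p)|^{\theta}.
\]
Since $W$ is H\"older continuous, exponentially small errors have a summable
effect on it, and convergence follows from a telescoping sum. The rates follow
from a scalar recursion. We use no spectral theory, shadowing or chain
recurrence, and no prior convergence theorem for the flow. All the conclusions
of \cite[Theorem 3.3]{B16} are recovered, except that in one borderline case the
exponential rate printed there must be weakened by an arbitrary
$\varepsilon>0$. Example \ref{ex:border} shows that this correction is
necessary.

For the recursion (\ref{eq:sg}) one obtains the following statement, which is
\cite[Theorem 1.1 (ii)]{B16} without its condition relating $A$ to the Hessian
of $V$.

\begin{theorem}\label{th:sg}
Let $(x_n)$ solve (\ref{eq:sg}), where $(U_n)$ is adapted to a filtration
$\{\mathcal F_n\}$. Suppose that
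\begin{description}
\item[(a)] $V$ is real analytic and $\gamma_n=A/n$ with $A>0$;
\item[(b)] $\E(U_{n+1}\mid\mathcal F_n)=0$ and $\sup_n\E\|U_n\|^2<\infty$.
\end{description}
Then, almost surely on $\{\sup_n\|x_n\|<\infty\}$, the sequence $(x_n)$ has a
limit $x_\infty\in\crit(V)$. For each compact $C\subset\crit(V)$ there is a
deterministic $c>0$ such that
\[
\|x_n-x_\infty\|=O\bigl((\log n)^{-c}\bigr)
\]
almost surely on the event that $(x_n)$ converges to a point of $C$.
\end{theorem}

For stochastic gradients themselves, convergence without a spectral condition
is known, also for more slowly decreasing steps: see Tadi\'c \cite{Tad},
Dereich and Kassing \cite{DK}, and Qiu, Ma and Milzarek \cite{QMM}. These papers
work with descent estimates for the noisy iterates. They require a locally
Lipschitz gradient and, in \cite{DK}, which allows general drifts, a drift
comparable in size to the gradient. The theorem considered here assumes neither.

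Several of our ingredients are borrowed. The differential inequalities along the
flow are those of \L ojasiewicz \cite{Loj} and of \cite{CHJ}. Sampling over time
windows of fixed length is used in \cite{B16,Tad,QMM}. Restoring monotonicity by
adding the tail of the errors is a standard device, see \cite{HT,QMM}. Josz
\cite{Josz} combines length estimates with a comparison between gradient
iterates and the flow, and Lai and Song \cite{LS} desingularize on both sides of
a critical level to study subgradient sequences. The saving here comes from
applying the \L ojasiewicz inequality only along exact arcs of the flow, and
letting the modulus of continuity of $W$ absorb the whole perturbation.

\paragraph{Outline}
Definitions are collected in Section \ref{sec:background}. Section
\ref{sec:main} contains the main theorem (Theorem \ref{th:main}), its proof, and
a comparison with the statement in \cite{B16}. Section \ref{sec:nonconv} draws a
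consequence for repulsive equilibria.

\section{Notation and background}\label{sec:background}

Throughout, $F$ is a complete $C^1$ vector field on $\RR^m$, with flow
$\{\Phi_t\}$ and zero set $\Eq(F)$. A function $V$ is a \emph{strict Lyapunov
function} if $V(\Phi_t(x))<V(x)$ whenever $t>0$ and $x\notin\Eq(F)$.

For a bounded continuous curve $X:[0,\infty[\,\to\RR^m$, we write $\LL(X)$ for
the set of its cluster points as $t\to\infty$. Its \emph{error rate} is
\[
e(X)=\limsup_{t\to\infty}\frac1t\log\Bigl(\sup_{0\le h\le1}
\|X(t+h)-\Phi_h(X(t))\|\Bigr).
\]
A curve with $e(X)<0$ is in particular an asymptotic pseudotrajectory in the
sense of \cite{BH96}. The standard example is the following one (compare
\cite[Section 8]{B99}). It is needed only for Theorem \ref{th:sg}.

\begin{example}[Robbins--Monro algorithm]\label{ex:RM}
{\rm Let $x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1})$, with $\gamma_n=A/n$ and
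$(U_n)$ as in Theorem \ref{th:sg}. Put
$\tau_n=\gamma_1+\dots+\gamma_n=A\log n+O(1)$, and let $X$ be the piecewise
affine curve with $X(\tau_n)=x_n$. Outside a null set that does not depend on
$F$, boundedness of $(x_n)$ implies $e(X)\le-1/(2A)$.

Indeed, for $0<s<1/2$ the martingale $\sum n^s\gamma_nU_n$ is bounded in $L^2$,
so it converges almost surely. Summation by parts gives
$\sum_{i>n}\gamma_iU_i=O(n^{-s})$. If $(x_n)$ is bounded, it follows that
$x_{n+1}-x_n=O(n^{-s})$, and then that
\[
X(t+h)=X(t)+\int_t^{t+h}F(X(u))\,du+O(e^{-st/A})
\]
uniformly in $h\in[0,1]$. Gronwall's lemma yields $e(X)\le-s/A$. Now let
$s\uparrow1/2$ along a sequence.}
\end{example}

\section{A direct proof of strict convergence}\label{sec:main}

Let $V$ be a $C^1$ strict Lyapunov function for $F$. We say that the
\emph{\L ojasiewicz inequality}, respectively the \emph{angle condition}, holds
at $p$ if, for all $x$ near $p$,
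\begin{align}
|V(x)-V(p)|^{1-\theta}&\le c_0\|\nabla V(x)\|,\label{eq:loj}\\
|\langle\nabla V(x),F(x)\rangle|&\ge c_1\|\nabla V(x)\|\,\|F(x)\|.
\label{eq:angle}
\end{align}
Here $0<\theta\le1/2$ and $c_0,c_1>0$. (If (\ref{eq:loj}) holds with $c_0=0$, it
holds with every $c_0>0$.) A real analytic function satisfies (\ref{eq:loj}) at
every point, for suitable $\theta$ and $c_0$ \cite{Loj}. For the rates we also
assume that, for some $\beta>0$ and all $x$ near $p$,
\begin{equation}\label{eq:beta}
|\langle\nabla V(x),F(x)\rangle|\ge\beta\|\nabla V(x)\|^2.
\end{equation}

\begin{theorem}\label{th:main}
Let $X$ be a bounded continuous curve such that
\begin{description}
\item[(i)] (\ref{eq:loj}) and (\ref{eq:angle}) hold at some
$p\in\LL(X)\cap\Eq(F)$;
\item[(ii)] $e(X)<0$.
\end{description}
Then $X(t)\to p$. If (\ref{eq:beta}) holds as well, then
\[
\|X(t)-p\|=
\begin{cases}
O\bigl(t^{-\theta/(1-2\theta)}\bigr)&\text{if }\theta<1/2,\\
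O(e^{ct})&\text{if }\theta=1/2,
\end{cases}
\]
where $c<0$ is any number with $c\ge-\beta/(2c_0^2)$ and $c>e(X)$.
\end{theorem}

\prf
We may take $p=0$ and $V(0)=0$. Since $\Phi_h(0)=0$, there are an open ball $B$
centered at $0$, of radius $\rho$, and a constant $M$ with the following
property: for $x\in B$ and $0\le h\le1$, the assumed inequalities hold at
$\Phi_h(x)$, and $\|\Phi_h(x)\|\le M\|x\|$. Fix $\alpha\in\,]e(X),0[$. Then
\begin{equation}\label{eq:interp}
\sup_{0\le h\le1}\|X(t+h)\|\le M\|X(t)\|+O(e^{\alpha t})
\quad\text{whenever }X(t)\in B.
\end{equation}
Set $\xi_k=X(k)$ and $\eta_k=\Phi_1(\xi_k)$, so that
$\|\xi_{k+1}-\eta_k\|=O(e^{\alpha k})$. By (\ref{eq:interp}), $0$ is a cluster
point of $(\xi_k)$. Also by (\ref{eq:interp}), it suffices to prove the
conclusions for this sequence, provided we take $\alpha<c$ for the last one.

The function $W=\operatorname{sign}(V)|V|^\theta$ is nonincreasing along every
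orbit, and
\begin{equation}\label{eq:holder}
|W(x)-W(y)|\le2|V(x)-V(y)|^\theta .
\end{equation}
As $V$ is Lipschitz on bounded sets,
\[
\delta_k:=\|\xi_{k+1}-\eta_k\|+|W(\xi_{k+1})-W(\eta_k)|=O(e^{\theta\alpha k}).
\]

\step{Convergence.}
Let $K=\max(1,c_0/(\theta c_1))$. If $x\in B$ is not an equilibrium, then
$V(\Phi_t(x))$ is strictly decreasing, so it vanishes for at most one $t$. At
every other $t\in[0,1]$, (\ref{eq:loj}) and (\ref{eq:angle}) give
\begin{equation}\label{eq:dW}
-\frac{d}{dt}W(\Phi_t(x))=\theta|V|^{\theta-1}|\langle\nabla V,F\rangle|
\ge\frac{\|F\|}{K},
\end{equation}
with all functions evaluated at $\Phi_t(x)$. By integration,
\begin{equation}\label{eq:arc}
\|\Phi_1(x)-x\|\le K\bigl(W(x)-W(\Phi_1(x))\bigr)\quad\text{for }x\in B,
\end{equation}
the case of an equilibrium being trivial. Now put
\[
S_k=W(\xi_k)+\sum_{j\ge k}\delta_j .
\]
The definition of $\delta_k$ shows that, for every $k$,
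\[
S_k-S_{k+1}\ge W(\xi_k)-W(\eta_k)+\|\xi_{k+1}-\eta_k\|\ge0 .
\]
Since $0$ is a cluster point of $(\xi_k)$, we get $S_k\downarrow0$. Moreover,
by (\ref{eq:arc}),
\begin{equation}\label{eq:tele}
\|\xi_{k+1}-\xi_k\|\le K(S_k-S_{k+1})\quad\text{whenever }\xi_k\in B.
\end{equation}
Choose $N$ with $\|\xi_N\|+KS_N<\rho$. If $\xi_N,\dots,\xi_k$ lie in $B$, summing
(\ref{eq:tele}) gives $\|\xi_{k+1}\|\le\|\xi_N\|+KS_N<\rho$. Hence $\xi_k\in B$
for all $k\ge N$. By (\ref{eq:tele}) the sequence converges, necessarily to $0$,
and
\begin{equation}\label{eq:dist}
\|\xi_k\|\le KS_k\quad\text{for }k\ge N.
\end{equation}

\step{A scalar recursion.}
Assume (\ref{eq:beta}). Let $\kappa=\theta\beta/c_0^2$ and
$w_k=\max(W(\xi_k),0)$, and let $\psi_t$ be the semiflow of
$\dot u=-\kappa u^{(1-\theta)/\theta}$ on $[0,\infty[$. Take $k\ge N$. If
$W(\eta_k)>0$, then $u(t)=W(\Phi_t(\xi_k))$ is positive on $[0,1]$. The identity
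in (\ref{eq:dW}), combined with (\ref{eq:beta}) and (\ref{eq:loj}), gives
$\dot u\le-\kappa u^{(1-\theta)/\theta}$, whence $W(\eta_k)\le\psi_1(w_k)$. This
last bound is obvious if $W(\eta_k)\le0$. Therefore
\begin{equation}\label{eq:rec}
w_{k+1}\le\psi_1(w_k)+\delta_k\quad\text{for }k\ge N.
\end{equation}

\step{The case $\theta<1/2$.}
With $\nu=\theta/(1-2\theta)$ we have
$\psi_t(u)=u\,(1+\kappa tu^{1/\nu}/\nu)^{-\nu}$. This function of $u$ is
nondecreasing, $1$-Lipschitz and at most $(\kappa t/\nu)^{-\nu}$. Iterating
(\ref{eq:rec}) from $n=\lfloor k/2\rfloor\ge N$ thus gives
\[
w_k\le\psi_{k-n}(w_n)+\sum_{j\ge n}\delta_j=O(k^{-\nu}),
\]
and $\|\xi_k\|=O(k^{-\nu})$ by (\ref{eq:dist}).

\step{The case $\theta=1/2$.}
Here $\psi_1(u)=e^{-\kappa}u$ and $c\ge-\kappa$. Take $\alpha<c$ and fix
$\mu\in\,]\alpha,c[$. We claim that, for $b\in[c,0]$ and
$b'=\max(c,(b+\mu)/2)$,
\[
\|\xi_k\|=O(e^{bk})\quad\Longrightarrow\quad\|\xi_k\|=O(e^{b'k}).
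\]
This suffices: the left side holds for $b=0$, and since $\mu<c$, finitely many
applications lead to $b=c$.

By (\ref{eq:beta}), $\|\nabla V(x)\|\le\|F(x)\|/\beta=O(\|x\|)$ on $B$. For large
$k$ the segment $[\eta_k,\xi_{k+1}]$ lies in $B$, its length is
$O(e^{\alpha k})$, and its points have norm $O(e^{bk})$. So
$|V(\xi_{k+1})-V(\eta_k)|=O(e^{(b+\alpha)k})$, and (\ref{eq:holder}) gives
$\delta_k=O(e^{(b+\alpha)k/2})$. Because $b'\ge-\kappa$, (\ref{eq:rec}) implies
\[
e^{-b'(k+1)}w_{k+1}\le e^{-b'k}w_k+e^{-b'(k+1)}\delta_k .
\]
The last term is summable, because $b'>(b+\alpha)/2$. Hence $w_k$ and
$\sum_{j\ge k}\delta_j$ are both $O(e^{b'k})$, and the claim follows from
(\ref{eq:dist}).
\qed

\paragraph{Proof of Theorem \ref{th:sg}}
Fix a bounded sample path outside the null set of Example \ref{ex:RM} (applied
to the noise $-U_n$), and let $X$ interpolate it. Take a smooth $\chi>0$, equal
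to $1$ near the closure of the range of $X$, such that $F=-\chi\nabla V$ is
bounded. Then $F$ is complete, $V$ is a strict Lyapunov function, and $e(X)<0$.
For $\alpha\in\,]e(X),0[$,
\[
V(X(k+1))=V(\Phi_1(X(k)))+O(e^{\alpha k})\le V(X(k))+O(e^{\alpha k}).
\]
So the bounded sequence $V(X(k))$ converges, and any cluster point $p$ of
$(X(k))$ satisfies $V(\Phi_1(p))=V(p)$. Thus $p\in\Eq(F)=\crit(V)$. At $p$,
(\ref{eq:loj}) holds by analyticity, while (\ref{eq:angle}) and (\ref{eq:beta})
hold with $c_1=\beta=1$. Theorem \ref{th:main} gives $x_n=X(\tau_n)\to p$.

Cover $C$ by finitely many open sets on which (\ref{eq:loj}) holds, with base
points $p_i\in C$ and exponents $\theta_i$. We may take $\theta_i<1/2$. If the
critical point $p$ lies in the $i$th set, then (\ref{eq:loj}) forces
$V(p)=V(p_i)$, so the exponent $\theta_i$ is also valid at $p$. Since
$\tau_n\sim A\log n$, the rate holds with $c=\min_i\theta_i/(1-2\theta_i)$.
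\qed

\paragraph{Discussion of the spectral condition and of the exponent $c$}
In place of (ii), Theorem 3.3 of \cite{B16} assumes that
\[
I=\,]e(X),0[\,\cap\,\mathcal R\neq\emptyset,
\]
where $\mathcal R$ is the Sacker--Sell resolvent of $\LL(X)$. This implies (ii).
Its convergence statement and its polynomial rate are therefore contained in
Theorem \ref{th:main}. For $\theta=1/2$, the rate stated there is $O(e^{c_*t})$
with
\[
c_*=\max\Bigl(-\frac{\beta}{2c_0^2},\ \inf I\Bigr)\ge e(X).
\]
If $c_*>e(X)$, we obtain exactly this bound by taking $c=c_*$. If $c_*=e(X)$, we
obtain $O(e^{ct})$ for every $c>c_*$. The argument of \cite{B16} has the same
restriction, since it shadows at a rate strictly larger than $e(X)$. The next
example shows that the restriction cannot be removed.

\begin{example}\label{ex:border}
{\rm Take $m=1$, $F(x)=-x$ and $V(x)=x^2/2$, so that $\theta=1/2$, $c_0^2=1/2$
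and $c_1=\beta=1$. For $0<a\le1$ let $X(t)=te^{-at}$. Then
\[
X(t+h)-\Phi_h(X(t))=e^{-at}\bigl(t(e^{-ah}-e^{-h})+he^{-ah}\bigr),
\]
so $e(X)=-a$. Here $\LL(X)=\{0\}$ and $\mathcal R=\RR\setminus\{-1\}$. All the
hypotheses of \cite[Theorem 3.3]{B16} hold, and $c_*=-a$. But $X(t)$ is not
$O(e^{-at})$.}
\end{example}

\section{Non convergence toward sets of repulsive equilibria}
\label{sec:nonconv}

The spectral condition also disappears from the application made in
\cite[Theorem 4.2]{B16}, by the same covering argument. Let $X$ be a random
continuous curve. As in \cite{B16}, call $p$ \emph{repulsive} if it has an open
neighborhood $N_p$ such that, almost surely, $X(t)\notin N_p$ for arbitrarily
large $t$. Conditions on the noise that make a linearly unstable equilibrium
repulsive are discussed in \cite[Section 4]{B16}.

\begin{theorem}\label{th:nonconv}
Let $F$ and $V$ be as in Section \ref{sec:main}. Suppose that, almost surely,
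$X$ is bounded and $e(X)<0$. Let $C\subset\Eq(F)$ be a compact set such that
\begin{description}
\item[(i)] (\ref{eq:loj}) and (\ref{eq:angle}) hold at each point of $C$;
\item[(ii)] each point of $C$ is repulsive.
\end{description}
Then $\LL(X)\cap C=\emptyset$ almost surely.
\end{theorem}

\prf
Finitely many of the sets $N_p$, $p\in C$, cover $C$. Almost surely, $X$ does not
eventually stay in any one of them. But if $\LL(X)$ meets $C$, Theorem
\ref{th:main} shows that $X$ converges to a point of $C$, and so eventually stays
in one of these sets.
\qed

\end{document}
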